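# Disturbance Observers for Safety-critical Control with Unknown Input Gain and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety guarantees are established for a disturbance observer-based control barrier function filter whose commands reach the plant with an unknown, time-varying gain and delay. The filter is that of Alan et al., without modification. It is proved safe under an explicit test on its two gains, provided that the disturbance referred to the input is Lipschitz up to a specified remainder and the initial data satisfy two inequalities. No bound on the input rate is imposed, and the original theorem follows for an ideal actuator. For systems that start at rest with a Lipschitz input-referred disturbance, we also prove a dichotomy. Either the original margin rule guarantees safety with a given actuator, or, after a time shift of the actuator, no margin protects even an undisturbed integrator against all nominal commands. In this setting the test is exact for time-varying gains without delay, and it gives the exact threshold as the delay bound tends to zero.

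## I. Introduction

A safety filter alters the commands of a nominal controller to keep the state in a prescribed set. Control barrier functions (CBFs) reduce this task to an affine constraint on the input, usually enforced by a quadratic program (CBF-QP) [1]. Because the constraint depends on the model, disturbances can invalidate its guarantee.

Disturbance observers (DOBs) address this by inserting an estimate of the disturbance into the constraint [2], [3]. Alan, Molnar, Daş, Ames and Orosz [4] proved safety for every controller that satisfies such a constraint with margin $b_h/k_b$, given suitable initial data. Here $b_h$ bounds the rate of the disturbance and $k_b$ is the observer gain. Their theorem requires an ideal actuator. They examined input delay by linear stability analysis and simulation, and left uncertainty in the control matrix to future work.

Several methods account for imperfect actuators by changing the filter. Predictors compensate for known delays [5], [6]. Sector bounds [7] and integral quadratic constraints [8] cover unknown input nonlinearities and dynamics by tightening the constraint. Among observer-based methods, Daş and Burdick [9] allow input-dependent uncertainty, but assume a bound on its total time derivative, which for a gain error or a delay involves $\dot u$. Kim et al. [10] estimate an unknown constant delay under bounds on $u$ and $\dot u$. Robustness of an unmodified filter is studied by Mousavi, Mestres and Ames [11], for linear CBF-QPs without an observer. They obtain stability margins and a safety test for a constant gain on the corrective input, and note that delay has no comparably simple pointwise safety test.

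This paper extends the theorem of [4], for the same filter, to an unknown gain in a positive interval together with an unknown bounded delay whose growth rate is bounded below one.

- Theorem 1 proves safety under an algebraic test, a regularity assumption on the input-referred disturbance, and conditions on the initial data. It contains both statements of [4, Theorem 1].
- Theorem 2 characterizes the actuators for which the margin rule of [4] remains valid from rest, when that disturbance is Lipschitz. For the other actuators, up to a time shift, every margin fails on an integrator with unrestricted nominal commands.
- Theorem 3 shows that, in the latter setting, the test is exact without delay and sharp in the limit of small delay.

To our knowledge, these are the first necessary and sufficient conditions for a DOB-based safety guarantee to survive an unmodeled gain and delay.

Several ideas in the proofs are borrowed. We refer the disturbance to the input as in [12], and invert the delayed time as in predictor feedback [13]. The slack of the constraint is viewed as a nonnegative input, as in [14]. Our certificate is a barrier functional in the spirit of [15]. The constant $1/\mathrm e$ and the use of Riccati inequalities come from nonoscillation theory [16], [17].

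Section II recalls the filter. Section III reduces the uncertain closed loop to two linear equations, and Section IV proves the safety guarantee and its converses. Section V discusses conservativeness and the relation to stability, and Section VI concludes. The cruise control problem of [4] serves as a running example.

## II. Preliminaries

Consider the system

$$\dot x=f(x,r)+g(x)u+p(x,w), \tag{1}$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, known reference $r$ and unknown disturbance $w$. The functions $f,g,p$ are locally Lipschitz, and $p$ is unknown. A continuously differentiable function $h$ defines the safe set $\mathcal C=\{x \mid h(x)\ge0\}$. We write $L_fh=\frac{\partial h}{\partial x}f$, $L_gh=\frac{\partial h}{\partial x}g$ and $b=\frac{\partial h}{\partial x}p$.

For $\alpha,k_b>0$ and a margin $\sigma$, the observer [2] and the admissible inputs [4] are

$$\hat b=k_bh-\xi,\qquad \dot\xi=k_b\big(L_fh+L_gh\,u+\hat b\big), \tag{2}$$

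$$\hat K_{\rm CBF}=\big\{u \mid L_fh+L_gh\,u+\hat b\ge-\alpha h+\sigma\big\}. \tag{3}$$

Suppose that $b$ is $b_h$-Lipschitz in time along the trajectory, and let $e_0=b(0)-\hat b(0)$. Then [4, Theorem 1] states that Lipschitz controllers in $\hat K_{\rm CBF}$ keep (1) in $\mathcal C$, starting from $x_0\in\mathcal C$, in each of two cases:

- **(A)** $\sigma\ge\max\{|e_0|,b_h/k_b\}$;
- **(B)** $\sigma\ge b_h/k_b$, $k_b>\alpha$ and $(k_b-\alpha)h(x_0)\ge|e_0|-b_h/k_b$.

Throughout, $r$, $w$ and $u$ are measurable and locally bounded. As in [4], solutions are assumed to exist for all $t\ge0$, and we consider controllers with $u(t)\in\hat K_{\rm CBF}$ for all $t\ge0$. Relations involving derivatives hold almost everywhere. We abbreviate $h(x(t))$ as $h(t)$, do likewise for other functions, and set

$$K_1=\alpha+k_b,\qquad K_0=\alpha k_b .$$

We use two classical facts.

**(F1)** [18] Linear retarded equations with bounded delays, bounded measurable coefficients and locally integrable forcing have unique global solutions. On compact intervals, these depend continuously on the initial data, on constant coefficients, and on the forcing in $L^1$. A time-invariant equation without characteristic roots in $\operatorname{Re}s\ge0$ is exponentially stable.

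**(F2)** [19, Ch. II, Theorem 5b] If the Laplace transform of a nonnegative function has a finite abscissa of convergence, then this real point is a singularity of the transform.

## III. Disturbance Observer with an Uncertain Actuator

We keep (2) and (3), and replace the plant by

$$\dot x(t)=f(x,r)+\mu(t)\,g(x)\,u(t-\tau(t))+p(x,w), \tag{4}$$

with a given input history. The controller does not know the pair $(\mu,\tau)$, which we call the *actuator*.

**Assumption 1.** The gain $\mu:\mathbb R\to[\mu_1,\mu_2]$ is measurable, with $\mu_1>0$. The delay $\tau:\mathbb R\to[0,\bar\tau]$ is locally Lipschitz, with $\dot\tau\le d$ for some $d\in[0,1)$. Both are constant for $t<0$.

The values for $t<0$ do not affect (4), and serve only in the characterization in Section IV. Our safety proofs use (4) only through $\dot h$. For a single input, they therefore cover any true input vector field $\tilde g$ with $L_{\tilde g}h/L_gh\in[\mu_1,\mu_2]$.

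**Example 1.** In [4], a truck with speed $v$ follows a vehicle with speed $v_1$ at distance $D$. With unit gain and a time-varying delay, the model is

$$\dot D=v_1-v,\qquad \dot v=u(t-\tau(t))-a(\phi)-cv^2 ,$$

where $a(\phi)$ is the resistance on the unknown road grade $\phi$ and $c$ is the drag coefficient. For $h=D-D_{\rm sf}-Tv$, with stopping distance $D_{\rm sf}$ and time headway $T$, we have $L_fh=v_1-v+Tcv^2$, $L_gh=-T$ and $b=Ta(\phi)$.

Let $\pi$ be the inverse of $t\mapsto t-\tau(t)$, so that a command issued at time $t$ arrives at time $\pi(t)$. Both maps are increasing and locally Lipschitz, which justifies the changes of variables below. Moreover, $0\le\pi(t)-t\le\bar\tau$. Define

$$t_0=\pi(0),\qquad y(t)=h(\pi(t)),\qquad \omega(t)=\dot\pi(t)\mu(\pi(t))\in\Big(0,\frac{\mu_2}{1-d}\Big]. \tag{5}$$

By (4), $\dot y=\omega\,(L_fh+L_gh\,u+\beta)$ for $t\ge0$, where the *input-referred disturbance* is

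$$\beta(t)=\frac{L_fh(\pi(t))+b(\pi(t))}{\mu(\pi(t))}-L_fh(t)+\big(L_gh(\pi(t))-L_gh(t)\big)u(t). \tag{6}$$

**Assumption 2.** Along the trajectory,

$$\beta=\beta_1+\beta_2+\kappa\,(y-h),$$

where $\beta_1$ is $b_h$-Lipschitz, and $\beta_2,\kappa$ are measurable functions with $|\beta_2|\le\delta$ and $-K_1\le\kappa\le\bar\kappa$, for constants $\delta,\bar\kappa\ge0$.

From now on, $e_0=\beta_1(0)-\hat b(0)$. For an ideal actuator $\beta=b$, so the hypothesis of [4] is the case $\beta_2=\kappa=0$. The next lemma takes the place of an observer error bound.

**Lemma 1.** *Consider (2)–(4) under Assumptions 1 and 2, and let*

$$\sigma\ge b_h/k_b+2\delta. \tag{7}$$

*Then there are a locally absolutely continuous $z$ and a locally integrable $S\ge0$ such that, for $t\ge0$,*

$$\dot y=\omega\big(z+S-K_1h+\kappa(y-h)\big),\qquad \dot z=k_bS-K_0h, \tag{8}$$

*and $z(0)=k_bh(x_0)+e_0+\sigma-\delta$.*

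*Proof.* Set $S_0=L_fh+L_gh\,u+\hat b+\alpha h$, so that $S_0\ge\sigma$ by (3). By (2),

$$L_fh+L_gh\,u=\xi+S_0-K_1h,\qquad \dot\xi=k_bS_0-K_0h .$$

Let $\eta$ solve

$$\dot\eta=-k_b\eta+\dot\beta_1+k_b(\sigma-\delta-\beta_2),\qquad\eta(0)=0 .$$

The forcing is nonnegative by (7), hence $\eta\ge0$. Define

$$z=\xi+\beta_1+\sigma-\delta-\eta,\qquad S=(S_0-\sigma)+(\delta+\beta_2)+\eta\ge0 .$$

Then $z+S=\xi+S_0+\beta_1+\beta_2$, which gives the first equation in (8). Differentiating $z$ gives the second. The initial value follows from $\xi(0)=k_bh(x_0)-\hat b(0)$. ∎

With $\theta=t-\tau(t)$, the first equation in (8) reads

$$\dot h(t)=\mu(t)\big[z(\theta)+S(\theta)-(K_1+\kappa(\theta))h(\theta)+\kappa(\theta)h(t)\big],\qquad t\ge t_0. \tag{9}$$

Thus, for given $\mu,\tau,\kappa,S$, system (8) is a linear retarded equation. Its data are $z(0)$ and the restriction of $h$ to $[0,t_0]$.

**Example 2.** In Example 1, let $\Delta$ denote the increment from $t$ to $\pi(t)$. Substituting $T\Delta v=\int_t^{\pi(t)}(v_1-v)-\Delta h$ into (6) gives

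$$\beta=b+\Big[\Delta b+\Delta v_1-\kappa\!\int_t^{\pi(t)}\!(v_1-v)\Big]+\kappa\,(y-h),\qquad \kappa(t)=\frac1T-c\big(v(t)+v(\pi(t))\big).$$

Suppose that $b$ is $b_h$-Lipschitz, $|\dot v_1|\le\bar a$, $|v_1-v|\le\bar v$ and $0\le v\le1/(2cT)$. Then Assumption 2 holds with $\beta_1=b$, $\bar\kappa=1/T$ and $\delta=(b_h+\bar a+\bar v/T)\bar\tau$. No bound on the acceleration or jerk of the truck is used.

*Remark 1.* The constants in Assumption 2 generally depend on the actuator through (6). However, (6) does not contain the actuation error $\mu u(t-\tau)-u(t)$, and it contains no explicit input when $L_gh$ is constant. Absorbing the actuation error into $b$ and applying [4] would instead require a bound on the rate of that error.

## IV. Main Result

Define

$$\epsilon=(K_1+\bar\kappa)\mu_2\bar\tau,\qquad \lambda=\mathrm e\,(K_1+\bar\kappa)\mu_2,\qquad K_\tau=\frac{K_1-\epsilon\bar\kappa}{1+\epsilon}-2K_0\bar\tau .$$

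Our test on the gains asks for a number $\nu$ such that

$$\epsilon\le\frac1{\mathrm e},\qquad 0<\nu\le\frac{(1-d)k_b}{\mu_2},\qquad \mu_1\nu(K_\tau-\nu)\ge K_0. \tag{10}$$

To decide whether one exists, it suffices to try $\nu=\min\{(1-d)k_b/\mu_2,\,K_\tau/2\}$.

No filtered command arrives before $t_0$, so some hypothesis on $[0,t_0]$ is unavoidable. We use

$$\dot h\ge-\lambda h\ \text{ on }(0,t_0),\qquad k_bh(x_0)+e_0+\sigma-\delta\ge(\nu+2K_0\bar\tau)\,h(t_0). \tag{11}$$

**Theorem 1.** *Consider system (4), observer (2) and any controller in $\hat K_{\rm CBF}$. Let Assumptions 1 and 2 hold, with $\sigma\ge b_h/k_b+2\delta$ and $x_0\in\mathcal C$.*

- *If some $\nu$ satisfies (10) and (11), then $x(t)\in\mathcal C$ for all $t\ge0$.*
- *Suppose that $\mu$ and $\tau$ are constant and $\kappa=0$, and take $\mu_1=\mu_2=\mu$, $\bar\tau=\tau$ and $d=\bar\kappa=0$. Then the same conclusion holds with $K_1$ in place of $K_\tau$ in (10), and $\nu$ in place of $\nu+2K_0\bar\tau$ in (11).*

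*Proof.* By Lemma 1 it suffices to study (8), with $\mu,\tau,\kappa$ and $S\ge0$ held fixed. We show that $z\ge0$ limits the decay of $h$, and that limited decay in turn keeps $z$ positive.

*Step 1: decay of $h$.* Suppose that $z\ge0$ on $[0,t_1]$, and set $F(t)=\mathrm e^{\lambda t}h(t)$. For $t\in[t_0,\pi(t_1)]$ and $\theta=t-\tau(t)$, equation (9) gives

$$\dot F(t)\ge a_1F(t)+a_2\big(F(t)-F(\theta)\big),$$

where

$$a_2=\mu(t)(K_1+\kappa(\theta))\mathrm e^{\lambda\tau(t)},\qquad a_1=\lambda+\mu(t)\kappa(\theta)-a_2 .$$

These coefficients are bounded, and $a_2\ge0$. Since $\lambda\bar\tau=\mathrm e\epsilon\le1$, we also have $a_1\ge\lambda-\mu\big(\mathrm eK_1+(\mathrm e-1)\kappa\big)\ge0$.

Let $J(t)=\int_0^t\max\{-\dot F,0\}$. As $F(0)\ge0$, both $F(t)$ and $F(t)-F(\theta)$ are at least $-J(t)$. Hence $\dot J\le(a_1+a_2)J$ on $[t_0,\pi(t_1)]$. By (11), $J(t_0)=0$, so Gronwall's inequality gives $J=0$.

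Thus $F$ is nonnegative and nondecreasing on $[0,\pi(t_1)]$. For $t\in[0,t_1]$ and $\theta\in[t,\pi(t)]$, it follows that

$$0\le h(\theta)\le \mathrm e^{\lambda(\pi(t)-\theta)}y(t)\le \mathrm e\,y(t),\qquad \int_t^{\pi(t)}h\le(\mathrm e-1)\bar\tau y(t)\le2\bar\tau y(t). \tag{12}$$

*Step 2: a barrier functional.* We continue on $[0,t_1]$. Let $\psi=(K_1+\kappa)\omega\ge0$ and $\nu_0=\nu/(1+\epsilon)$, and define

$$N(t)=\nu_0\Big(1+\int_t^{\pi(t)}\psi\Big),\qquad P(t)=N(t)y(t)+\int_t^{\pi(t)}\big(K_0-\nu_0\psi(\theta)\big)h(\theta)\,\mathrm d\theta .$$

The functional is $\zeta=z-P$. Since

$$\int_t^{\pi(t)}\omega=\int_{\pi(t)}^{\pi(\pi(t))}\mu\le\mu_2\bar\tau,$$

we have $\int_t^{\pi(t)}\psi\le\epsilon$ and $\nu_0\le N\le\nu$. Furthermore, $P\ge\nu_0y+\nu_0\int_t^{\pi(t)}\psi(\theta)(y(t)-h(\theta))\,\mathrm d\theta$. Together with (12), these bounds yield

$$0\le\nu_0\big(1-(\mathrm e-1)\epsilon\big)y\le P\le(\nu+2K_0\bar\tau)y. \tag{13}$$

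When $P$ is differentiated, the two terms containing $\psi(\pi(t))$ cancel:

$$\dot P=N\dot y-\nu_0\psi\,(y-h)+K_0(\dot\pi y-h).$$

Substituting $\dot y=\omega(z+S+\kappa y)-\psi h$ and $\dot\pi=\omega/\mu(\pi)$, we obtain

$$\begin{aligned}\dot\zeta+N\omega\zeta={}&(k_b-N\omega)S+(N-\nu_0)\psi h\\&+\omega\Big[\Big(\nu_0K_1-(N-\nu_0)\kappa-\frac{K_0}{\mu(\pi)}\Big)y-NP\Big].\end{aligned}$$

The first term on the right is nonnegative by (5) and (10), and the second by (12). By (13) and $0\le N-\nu_0\le\nu_0\epsilon$, the square bracket is at least

$$\Big(\nu_0(K_1-\epsilon\bar\kappa)-\frac{K_0}{\mu_1}-\nu(\nu+2K_0\bar\tau)\Big)y=\Big(\nu(K_\tau-\nu)-\frac{K_0}{\mu_1}\Big)y\ge0 .$$

Therefore

$$P\ge0\quad\text{and}\quad\dot\zeta\ge-N\omega\zeta\quad\text{on }[0,t_1]. \tag{14}$$

For the second statement of the theorem, $\omega=\mu$, and we take instead

$$N=\nu,\qquad P=\nu y-\mu\nu^2\int_t^{t+\tau}h .$$

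The test implies $\nu<K_1$, so $2\mu\nu\tau<1$, and (12) gives $0\le P\le\nu y$. Now

$$\dot\zeta+\mu\nu\zeta=(k_b-\mu\nu)S+\big(\mu\nu(K_1-\nu)-K_0\big)h+\mu\nu(\nu y-P)\ge0,$$

so (14) holds again.

*Step 3: continuation.* Increase $z(0)$ by a positive amount and solve the linear system (8), leaving its other data unchanged. By $x_0\in\mathcal C$ and (11), the bounds (12), and hence the bounds on $P$, hold at $t=0$. Lemma 1 and (11) then give $z(0)>P(0)\ge0$.

If $z$ had a first zero $t_1$, Steps 1 and 2 would apply on $[0,t_1]$. Then (14) would give $z(t_1)=\zeta(t_1)+P(t_1)>0$, a contradiction. So $z$ stays positive, and Step 1 gives $h\ge0$ on $[0,\infty)$. Letting the perturbation tend to zero and using (F1) completes the proof. ∎

*Remark 2.* For an ideal actuator, take $\delta=\bar\kappa=0$ and $\nu=\min\{\alpha,k_b\}$. Then (10) always holds, and for $x_0\in\mathcal C$ the theorem requires only

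$$\sigma\ge b_h/k_b,\qquad \max\{k_b-\alpha,0\}\,h(x_0)+e_0+\sigma\ge0 .$$

Each of (A) and (B) implies this condition. Hence Theorem 1 contains [4, Theorem 1].

*Remark 3.* If $\bar\kappa=0$, test (10) can be met for any bounds in Assumption 1: fix $k_b$ with $k_b\mu_2\bar\tau<1/\mathrm e$ and take $\alpha$ small. For $k_b\ge\alpha$, the test in the second statement holds for every constant actuator with

$$\mu\ge\frac{4\alpha k_b}{(\alpha+k_b)^2},\qquad \mu(\alpha+k_b)\tau\le\frac1{\mathrm e}. \tag{15}$$

Indeed, one may take $\nu=\alpha/\mu$ if $\mu\ge1$, and $\nu=K_1/2$ otherwise.

**Example 3.** In Example 2, let $T=2$ s, $\alpha=0.1$ s⁻¹, $k_b=1$ s⁻¹, $\bar\tau=0.2$ s and $d=0.7$. Then $\epsilon=0.32$ and $K_\tau>0.67$ s⁻¹, so $\nu=0.3$ s⁻¹ satisfies (10). Under (7) and (11), every controller in $\hat K_{\rm CBF}$ keeps a truck that starts in $\mathcal C$ safe, for all delays within these bounds.

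We next ask which actuators the filter can tolerate at all. For the rest of this section, $\kappa=\bar\kappa=0$. We say that a trajectory *starts at rest* if $h$ is constant on $[0,t_0]$. This is no restriction when $\tau(0)=0$.

Consider (8) on the whole real line. If $S$ is locally integrable and vanishes before some time, its *response* is the solution with $y=z=0$ before that time. We call the actuator *positive*, for the given $\alpha$ and $k_b$, if the response to every such $S\ge0$ satisfies $h\ge0$.

Steps 1–3 apply to zero data at any initial time, so either test in Theorem 1 implies positivity. For a constant actuator, positivity means that the impulse response $G$ from $S$ to $h$ is nonnegative. Its Laplace transform is

$$\frac{\mu\,\mathrm e^{-s\tau}(s+k_b)}{H(s)},\qquad H(s)=s^2+\mu\,\mathrm e^{-s\tau}(K_1s+K_0), \tag{16}$$

where $H$ is the characteristic function of (8). Our counterexamples use the integrator

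$$\dot x=\mu(t)u(t-\tau(t))+b(t),\qquad h=x, \tag{17}$$

whose CBF-QP with nominal command $r$ is the Lipschitz controller

$$u=\max\{r,\ \xi-K_1x+\sigma\}. \tag{18}$$

**Theorem 2.** *Let the actuator satisfy Assumption 1.*

- *Suppose that it is positive and $\sigma\ge\max\{\delta-e_0,\ b_h/k_b+2\delta\}$. Then every trajectory of (2)–(4) that starts at rest in $\mathcal C$ and satisfies Assumption 2 with $\kappa=0$ remains in $\mathcal C$.*
- *Suppose that it is not positive. Then it has a time shift with the following property: for every $\sigma$ and all initial data, some continuous $r$ makes $x$ negative in (17)–(18) with $b=0$.*
- *Suppose that it is constant and positive, and $\sigma<b_h/k_b$. Then some trajectory of (17) with a $b_h$-Lipschitz $\beta$, $e_0=0$ and a Lipschitz controller in $\hat K_{\rm CBF}$ starts at rest in $\mathcal C$ and leaves it.*

*Proof.* Let the actuator be positive, and form (16) with its values on $t<0$. Inputs may begin arbitrarily early, so $G\ge0$. Since $H(s)>0$ for real $s\ge0$, fact (F2) shows that the abscissa of convergence is negative or $-\infty$. Thus (16) has no pole in $\operatorname{Re}s\ge0$. Its numerator has no zero there, so neither has $H$. By (F1), this constant system is exponentially stable.

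For the first statement, put $h_0=h(x_0)$ and $E=e_0+\sigma-\delta\ge0$. In Lemma 1, replace $(z,S)$ by $(z-E\mathrm e^{-k_bt},\,S+E\mathrm e^{-k_bt})$. This preserves (8) and $S\ge0$, and makes $z(0)=k_bh_0$. Extend the trajectory to $t<0$ by

$$(h,z,S)=(h_0,\ k_bh_0,\ \alpha h_0).$$

This triple is an equilibrium of (8) and the trajectory starts at rest, so the extension solves (8) on $\mathbb R$.

Let $(h_j,z_j)$ be the response to $S\mathbf 1_{[-j,\infty)}$. Positivity gives $h_j\ge0$. For $t\le0$, the difference $(h-h_j,z-z_j)$ is a fixed function of $t+j$, which eventually solves the unforced constant system. By stability, it tends to zero uniformly on $[-\bar\tau,0]$ as $j\to\infty$. For $t\ge0$ and $j>\bar\tau$, the difference solves the unforced time-varying system. Hence $h_j\to h$ locally uniformly by (F1), and $h\ge0$.

For the second statement, choose $S_*\ge0$ whose response $h_*$ is negative at some time. By (F1), we may take $S_*$ continuous. Shift the actuator and $S_*$ to the right, if needed, so that $S_*$ vanishes for $t\le0$. For $A\ge0$, apply

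$$u=\xi-K_1x+\sigma+AS_*(t).$$

Then (2) and (17) form system (8) with $z=\xi$ and $S=\sigma+AS_*$. By linearity, $x=x^0+Ah_*$ with $x^0$ independent of $A$, so $x$ takes a negative value when $A$ is large. Let $r$ be the continuous input signal of this trajectory. Since $AS_*\ge0$, controller (18) produces the same trajectory.

For the third statement, take zero input history, $\xi(0)=k_bx_0$, $b(t)=-\mu b_h\max\{t-\tau,0\}$ and $u=\xi-K_1x+\sigma$. The trajectory starts at rest, $\beta=-b_ht$ and $e_0=0$. System (8) holds with $z=\xi+\beta+b_h/k_b$ and the constant $S=\sigma-b_h/k_b<0$. By stability, $x\to S/\alpha<0$. ∎

For $\delta=0$, rule (A) implies the condition in the first statement. A margin larger than (A) therefore does not enlarge the class of actuators, taken with their time shifts, for which this guarantee holds. The final theorem shows how closely (10) describes that class.

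**Theorem 3.** *Let $\alpha>0$.*

- *Suppose that no $\nu\in(0,(1-d)k_b/\mu_2]$ satisfies $\mu_1\nu(K_1-\nu)\ge K_0$. Then for every $\bar\tau>0$, and also for $\bar\tau=0$ if $d=0$, some actuator satisfying Assumption 1 is not positive.*
- *If $\alpha\tau>1/\mathrm e$, the constant actuator $(1,\tau)$ is not positive when $k_b$ is sufficiently small. Hence the constant $1/\mathrm e$ in the second statement of Theorem 1 cannot be increased.*

*Proof.* For the first statement, take $\ell>0$ with $d\ell\le\bar\tau$. Let $\tau$ rise from zero with slope $d$ on $[1,1+\ell]$, fall with slope $-d$ on $[1+\ell,1+2\ell]$, and vanish elsewhere. Let $\mu=\mu_2$ on $[1,1+\ell]$ and $\mu=\mu_1$ elsewhere. Choose $S\ge0$ with unit integral and support in $[1,1+(1-d)\ell]$.

The forcing terms $\mu(t)S(t-\tau(t))$ and $k_bS(t)$ have integrals $\mu_2/(1-d)$ and $k_b$. By Gronwall's inequality, the response is bounded on $[1,1+2\ell]$, uniformly for small $\ell$. Hence

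$$(h,z)(1+2\ell)=\big(\mu_2/(1-d),\ k_b\big)+O(\ell).$$

Afterwards, $\dot h=\mu_1(z-K_1h)$ and $\dot z=-K_0h$. While $h>0$, the ratio $\rho=z/h$ satisfies

$$\dot\rho=\mu_1\rho(K_1-\rho)-K_0 .$$

The right side is negative for $\rho\le0$, and by hypothesis up to $\rho=(1-d)k_b/\mu_2$. It is therefore negative on a slightly larger half-line, which contains $\rho(1+2\ell)$ for small $\ell$. As the right side is quadratic, $\rho$ escapes to $-\infty$ in finite time. Thus $h$ has a zero. There $z\ne0$, because the solution of this linear system is nontrivial. So $\dot h\ne0$, and $h$ changes sign.

For the second statement, $G(t+\tau)$ is the component $y$ of the unforced solution of (8) with zero past, $y(0)=1$ and $z(0)=k_b$. As $k_b\to0$, it converges locally uniformly to the function $X$ with transform $1/(s+\alpha\mathrm e^{-s\tau})$.

On the real axis, this denominator has minimum $(1+\ln(\alpha\tau))/\tau>0$. If $X$ were nonnegative, its transform would converge for all real $s$ by (F2), and would be positive and nonincreasing. But it tends to zero as $s\to-\infty$. So $X$ takes negative values, and so does $G$ for small $k_b$. The other two inequalities of the test hold with $\nu=k_b$, and $\epsilon\to\alpha\tau$. The last claim now follows from Theorem 2. ∎

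*Remark 4.* With $\bar\tau=d=0$, all measurable gains in $[\mu_1,\mu_2]$ are positive if and only if (10) holds. With delay, consider the inequality in the first statement of Theorem 3. If some admissible $\nu$ satisfies it strictly, then (10) holds for small $\bar\tau$. If none satisfies it, every $\bar\tau>0$ admits a counterexample. For unit gain and $k_b>\alpha$, the threshold is

$$d=1-\alpha/k_b .$$

Above it, delays of arbitrarily small amplitude defeat every margin. A growing delay prolongs a burst of commands, and the observer attributes the surplus to a helpful disturbance. The filter then relies on help that is no longer present.

## V. Discussion

Condition (15) limits the gains, and so forces a distance from the boundary of $\mathcal C$. This distance has the best possible order. Consider (17) with $\mu=1$ and constant $\tau$, and any deterministic causal controller that is safe, from given initial data, for all $b_h$-Lipschitz $b$ with $b(0)=0$. For $t\ge\tau$, the disturbances $b=0$ and $b(\theta)=-b_h\max\{\theta-t+\tau,0\}$ produce the same commands before $t-\tau$. The resulting states at time $t$ differ by $b_h\tau^2/2$. The controller must therefore keep $x(t)\ge b_h\tau^2/2$ even when $b=0$.

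In comparison, $\alpha=k_b=1/(2\mathrm e\bar\tau)$ satisfies (15) for $\mu=1$ and every constant $\tau\le\bar\tau$. With $\sigma=b_h/k_b$, an active constraint and $b=0$, the state settles at $\sigma/\alpha=4\mathrm e^2b_h\bar\tau^2$. This is within an absolute factor of the lower bound for the known delay $\bar\tau$.

The proof of Theorem 2 shows that, for constant actuators, positivity implies stability of (8). Stability alone does not provide the guarantee, as the truck illustrates.

**Example 4.** In [4, Example 4], the values $\alpha=0.25$ s⁻¹ and $k_b=0.55$ s⁻¹ are selected from a stability chart for $\tau=0.8$ s and $T=2$ s. Neglect drag, so that the model is linear, and put $\kappa=1/T$. The transfer function from the slack in (3) to $h$ is $(s+k_b)(s+\kappa)/H_T(s)$, where

$$H_T(s)=s^3\mathrm e^{s\tau}+(K_1+\kappa)s^2+(K_1\kappa+K_0)s+K_0\kappa .$$

Clearly $H_T(s)>0$ for $s\ge0$. For $s=-q/\tau$ with $q>0$,

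$$\tau^3H_T=-q^3\mathrm e^{-q}+1.04q^2-0.344q+0.0352 .$$

Since $\mathrm e^q\ge1+q+q^2/2$, we get

$$(1+q+\tfrac12q^2)\,\tau^3H_T\ge q^2(0.52q^2-0.132q+0.01)+(0.7036q^2-0.3088q+0.0352).$$

Both quadratics in parentheses on the right have negative discriminants, so $H_T$ has no real zero. If the impulse response were nonnegative, (F2) would make its transform convergent and positive for every real $s$. However, the transform vanishes at $s=-k_b$.

The impulse response therefore takes negative values. By the superposition argument of Theorem 2, for every $\sigma$ some nominal command makes the CBF-QP of this model unsafe. This does not contradict the simulation in [4], whose controller has zero slack, and the required commands may exceed physical limits. It does show that, without drag, the guarantee for all controllers in $\hat K_{\rm CBF}$ fails at these parameters.

## VI. Conclusions

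We extended the safety theorem of [4], for the same observer and constraint, to unknown time-varying input gains and delays under Assumptions 1 and 2 and explicit conditions on the gains and initial data. For trajectories that start at rest with $\kappa=0$, positivity of a second-order delay equation determines whether the guarantee survives. Our test describes this property exactly without delay, and gives its threshold as the delay bound vanishes.

For a fixed positive delay bound, the explicit test is only sufficient. Assumption 2, like its counterpart in [4], concerns the trajectory and has to be verified for the plant at hand, as in Example 2. The results stating that no margin suffices use unrestricted nominal commands. Sharp margins under input bounds, and the treatment of actuator lags, are left for future work.
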